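\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newtheorem{inequality}{Inequality}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hm}{\hat{\mu}}

\begin{document}
\title{The Exact Order of Regret of Thompson Sampling with Virtual Helping Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thompson sampling with virtual helping agents, due to Pant, Hegde and Srinivas, divides the variance of each Gaussian posterior sample by a factor $\gamma$. For rewards in $[0,1]$, their theorem bounds the regret by $O(\ln T)$ when $\gamma<4$ and by $O(T^{1-4/\gamma+\epsilon})$ when $\gamma\ge4$. We determine the regret up to constant factors for every $\gamma>0$. First, each instance with a unique best arm has an explicit critical factor $\gamma_c>4$. Below it the regret is logarithmic, and we find the leading constant. At $\gamma_c$ the regret has order $(\ln T)^{3/2+\kappa}$, and above it the order is $T^{1-\gamma_c/\gamma}(\ln T)^{\gamma_c/(2\gamma)+\kappa}$. The exponent $\kappa\in[0,1/2)$ is explicit and vanishes for Bernoulli rewards. Second, the worst-case regret over $K$-armed instances has order $\sqrt{KT\ln K}+T^{1-4/\gamma}(\ln T)^{6/\gamma-1}$. Thus the worst-case rate of ordinary Thompson sampling is retained if and only if $\gamma\le8$.
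\end{abstract}

\noindent{\small\textbf{\textit{Impact Statement}---}Averaging several posterior samples is a simple way to make Thompson sampling explore less. This paper shows how far it can be taken when rewards lie in $[0,1]$. Four is the largest number of averaged samples that keeps the regret logarithmic on every instance with a unique best arm. Eight is the largest number that preserves the order of the worst-case regret.}

\section{Introduction}
\IEEEPARstart{A}{} learner in a stochastic multi-armed bandit (MAB) problem chooses repeatedly among arms with unknown reward distributions. If it explores too much, it wastes plays on poor arms. If it explores too little, a few unlucky rewards can make it abandon the best arm for a very long time.

Thompson sampling (TS) \cite{Thompson} explores by playing the arm with the largest posterior sample. For Gaussian priors and rewards in $[0,1]$, Agrawal and Goyal \cite{AG} proved logarithmic regret on each instance and worst-case regret of order $\sqrt{KT\ln K}$. Hu et al.\ \cite{Hu} reduced the constants. Jin et al.\ \cite{Jin} obtained the same worst-case rate, together with the optimal leading constant, for correctly specified Gaussian rewards. Rescaled posteriors were studied empirically in \cite{Chapelle}, and widened posteriors were analyzed in \cite{Jaiswal}.

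Pant, Hegde and Srinivas \cite{PHS} introduced \emph{Thompson sampling with virtual helping agents} (TS-VHA), which combines several posterior samples so as to divide the sampling variance by $\gamma$. For $\gamma<4$, their Theorem~1 gives a logarithmic bound in which an arm with gap $\Delta_i$ has coefficient $18(H+1)/(\gamma\Delta_i)$, for an unevaluated constant $H>0$. For $\gamma\ge4$ it gives $O(T^{1-4/\gamma+\epsilon})$ for every $\epsilon>0$. It contains no lower bound.

Insufficient exploration is known to cause polynomial regret in related models. Honda and Takemura \cite{Honda} showed this for TS with certain priors on an unknown variance. Fan and Glynn \cite{FGfragile} traced large regret to early underestimation of the best arm. They expressed tail exponents through infima of ratios of divergences, and deduced polynomial regret for misspecified upper confidence bound (UCB) algorithms. Panda and Agrawal \cite{Panda} extended the tail analysis to nonparametric models and named TS as a direction for further study. The closest result is that of Guo et al.\ \cite[Theorem~1]{Guo}, for two arms with noise variance $s^2$ and an exploration level $\vartheta$ that plays the role of $1/\gamma$. There the regret of TS and UCB is $T^{1-\vartheta/s^2+o(1)}$ for $\vartheta<s^2$, and is logarithmic with leading constant $2\vartheta/\Delta_2$ for $\vartheta\ge s^2$. They also give finite-horizon bounds that are uniform in the gap.

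In this paper we prove upper and lower bounds for TS-VHA that match up to constant factors, for any number of arms and arbitrary reward distributions on $[0,1]$. Theorem~\ref{thm:inst} treats a fixed instance. It leaves no $T^{o(1)}$ factor, and it shows two effects that do not appear in the theorem of \cite{Guo}. The threshold depends on the whole lower tail of the best arm and on the second-best mean, and the regret at the threshold is \emph{not} logarithmic. Theorem~\ref{thm:worst} gives the worst-case regret uniformly in $K$ and $T$, and exhibits a second threshold at $\gamma=8$. To our knowledge, these exact orders and the second threshold are new.

Section~\ref{sec:mab} sets up the problem, and Section~\ref{sec:alg} describes the algorithm and its critical factor. Section~\ref{sec:analysis} states and proves the two theorems, with the random walk estimates deferred to the appendices. Section~\ref{sec:ex} specializes to Bernoulli rewards, and Section~\ref{sec:concl} concludes.

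\section{The Stochastic Multi-armed Bandit Problem}\label{sec:mab}
There are $K\ge2$ arms. The $k$th play of arm $i$ returns $X_{i,k}\in[0,1]$. These rewards are independent, and those of arm $i$ have a common distribution with mean $\mu_i$. We label the arms so that $\mu_1\ge\mu_2\ge\dots\ge\mu_K$ and put $\Delta_i=\mu_1-\mu_i$. If $i(t)$ is the arm played in round $t$, the regret is
\[
R(T)=\sum_{t=1}^T\Delta_{i(t)}.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\subsection{Thompson Sampling}
We say that an arm is at \emph{stage} $n$ when it has been played $n-1$ times. Let $n_i(t)$ be the stage of arm $i$ at the start of round $t$. An arm is played at most once at each stage. With a standard Gaussian prior and a unit-variance Gaussian likelihood, as in \cite{AG,PHS}, the posterior of arm $i$ at stage $n$ is
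\[
\mathcal N(\hm_{i,n},1/n),\qquad \hm_{i,n}=\frac1n\sum_{k=1}^{n-1}X_{i,k}.
\]
TS samples once from each posterior and plays the arm whose sample is largest.

\section{Thompson Sampling with Virtual Helping Agents}\label{sec:alg}
\subsection{TS-VHA using Gaussian Priors}
With $N-1$ helping agents, $N$ independent samples from each posterior are merged by a linear combiner that preserves the mean \cite{PHS}. Combiner $\mathsf{C1}$ averages them, which divides the variance by $\gamma=N$. Combiner $\mathsf{C2}$ is designed to give $\gamma=1/N$. As in \cite{PHS}, we analyze all $\gamma>0$ at once. The algorithm is
\[
\theta_i(t)=\hm_{i,n_i(t)}+\frac{Z_{i,t}}{\sqrt{\gamma\,n_i(t)}},\qquad i(t)=\arg\max_i\theta_i(t),
\]
where the $Z_{i,t}$ are independent standard Gaussian variables, independent of the rewards.

\subsection{The Critical Scaling Factor}
Suppose that $\mu_1>\mu_2$. Let $I(x)=\sup_{\lambda\in\mathbb R}\{\lambda x-\ln\E e^{\lambda X_{1,1}}\}$ be the Cram\'er rate function of the best arm, and define
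\[
J(a)=\frac{2I(\mu_2-a)}{a^2}\quad(a>0),\qquad \gamma_c=\inf_{a>0}J(a).
\]
The motivation is as follows. At stage $n$, the estimate of arm 1 falls to $\mu_2-a$ with probability about $e^{-nI(\mu_2-a)}$. The arm then waits about $e^{\gamma na^2/2}$ rounds for its next play. The wait outweighs its rarity when $\gamma>J(a)$. This ratio is the analogue for TS-VHA of the ratios in \cite{FGfragile}.

\begin{lem}\label{lem:J}
If $\Pr(X_{1,1}<\mu_2)=0$, then $\gamma_c=\infty$. Otherwise $4<4\mu_1^2/\mu_2^2\le\gamma_c<\infty$, and $J$ attains its infimum at finitely many points. Near each of them $J$ is analytic, and $J-\gamma_c$ has a zero of finite even order there.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:walk}.
\end{IEEEproof}

When $\gamma_c<\infty$, let $2m$ be the largest of these orders and put
\[
\kappa=\frac{m-1}{2m},\qquad \rho=\frac{\gamma_c}{\gamma}.
\]
In particular, $\kappa=0$ if $J''>0$ at every minimizer.

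\section{Regret Analysis}\label{sec:analysis}
\begin{thm}\label{thm:inst}
Fix $\gamma>0$ and a $K$-armed instance with rewards in $[0,1]$ and $\mu_1>\mu_2$. As $T\to\infty$, TS-VHA satisfies the following.

\noindent For $\gamma<\gamma_c$, and in particular for every $\gamma\le4$,
\begin{equation}\label{eq:sub}
\E[R(T)]=(1+o(1))\sum_{i=2}^K\frac{2\ln T}{\gamma\Delta_i}.
\end{equation}
For $\gamma=\gamma_c$,
\begin{equation}\label{eq:crit}
\E[R(T)]\asymp(\ln T)^{3/2+\kappa}.
\end{equation}
For $\gamma>\gamma_c$,
\begin{equation}\label{eq:super}
\E[R(T)]\asymp T^{1-\gamma_c/\gamma}(\ln T)^{\gamma_c/(2\gamma)+\kappa}.
\end{equation}
The implied constants depend on $\gamma$ and on the instance.
\end{thm}

\begin{thm}\label{thm:worst}
For every $\gamma>0$, $K\ge2$ and $T\ge2K\ln K$, TS-VHA satisfies
\begin{equation}\label{eq:worst}
\sup\E[R(T)]\asymp\sqrt{KT\ln K}+T^{1-4/\gamma}(\ln T)^{6/\gamma-1}.
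\end{equation}
The supremum is over all $K$-armed instances with rewards in $[0,1]$, and the implied constants depend only on $\gamma$. In particular, the worst-case regret is $O(\sqrt{KT\ln K})$ if and only if $\gamma\le8$.
\end{thm}

The constant in \eqref{eq:sub} is the one that appears in the almost sure limit theorems of \cite{FGtypical}, and for two arms in \cite{Guo}. Theorem~\ref{thm:inst} says that it governs the expected regret exactly when $\gamma<\gamma_c$.

\subsection{Proof of Theorem~\ref{thm:inst}}
\begin{define}
$\F_t$ is the $\sigma$-field generated by the \emph{entire} reward table $(X_{i,k})$ and by the $Z_{i,s}$ with $s\le t$. We write $\E_0$ for conditional expectation given $\F_0$, that is, given the table.
\end{define}
\begin{define}
$Q(z)$ is the probability that a standard Gaussian variable exceeds $z$, and $h(z)=(1-Q(z))/Q(z)$. The function $h$ is increasing. We set
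\[
z_{i,n}(y)=\sqrt{\gamma n}\,(y-\hm_{i,n}),\qquad W_i(\delta)=\sum_{n\ge1}h\big(z_{i,n}(\mu_i-\delta)\big).
\]
At stage $n$, the sample of arm $i$ exceeds $y$ with conditional probability $Q(z_{i,n}(y))$.
\end{define}
\begin{define}
$\theta^*(t)=\max_i\theta_i(t)$, and $Y_T=\#\{t\le T:i(t)\ne1\}$.
\end{define}
\begin{define}
$D_n=\sum_{k\le n}(\mu_1-X_{1,k})$ and $S_n=D_n-n\Delta_2$. For every real $\delta$,
\begin{equation}\label{eq:zD}
z_{1,n}(\mu_1-\delta)=\sqrt{\gamma/n}\,(D_n-n\delta+X_{1,n}).
\end{equation}
\end{define}

The next lemma is a form of the comparison argument of Agrawal and Goyal \cite{AG}. We use it for the lower bounds as well as the upper bounds.

\begin{lem}\label{lem:compare}
For any arm $i$, stage $n$, integer $t_0\ge0$ and $\F_0$-measurable level $y$,
\[
\E\big[\#\{t>t_0:n_i(t)=n,\ \theta^*(t)\le y\}\mid\F_{t_0}\big]\le h(z_{i,n}(y)).
\]
\end{lem}
\begin{IEEEproof}
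Let $p=Q(z_{i,n}(y))$ and $p_t'=\Pr(\max_{j\ne i}\theta_j(t)\le y\mid\F_{t-1})$. On $\{n_i(t)=n\}$,
\[
\Pr(\theta^*(t)\le y\mid\F_{t-1})=(1-p)p_t',\qquad \Pr(i(t)=i\mid\F_{t-1})\ge pp_t'.
\]
The first probability is therefore at most $(1-p)/p$ times the second. Sum over $t>t_0$, and recall that arm $i$ is played at most once at stage $n$.
\end{IEEEproof}

Fix $\delta\in(0,\Delta_2/3)$. In the proof of Theorem~\ref{thm:inst}, constants may depend on $\gamma$, $\delta$ and the instance. Let $\sigma$ be the last $n$ with $\hm_{1,n}<\mu_1-\delta$. Then $\sigma\ge1$ because $\hm_{1,1}=0$, and $\E\sigma^2<\infty$ by Inequality~\ref{in:hoeff}. Since all gaps are at most 1,
\begin{align}
R(T)\le{}&\#\{t\le T:n_1(t)\le\sigma\}\tag{A}\\
&+\#\{t\le T:n_1(t)>\sigma,\ \theta^*(t)\le\mu_1-2\delta\}\tag{B}\\
&+\sum_{i\ge2}\Delta_i\,\#\{t\le T:i(t)=i,\ \theta_i(t)>\mu_1-2\delta\}.\tag{C}
\end{align}
We bound the three terms in turn and then prove the lower bounds.

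\subsection{Term (A)}
This term is governed by the crossings of a square-root boundary by the walk $S_n$.

\begin{lem}\label{lem:cross}
Let $\gamma_c<\infty$ and $A=\gamma_c/\Delta_2^2$. For all sufficiently large $u$,
\[
\sum_{n\ge1}\Pr(S_n\ge u\sqrt n)\asymp\Pr\big(S_n\ge u\sqrt n\text{ for some }1\le n\le Au^2\big)\asymp u^{2\kappa}e^{-\gamma_cu^2/2}.
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:walk}.
\end{IEEEproof}

\begin{lem}\label{lem:A}
The expectation of term (A) is $O(1)$ if $\gamma<\gamma_c$. It is $O((\ln T)^{3/2+\kappa})$ if $\gamma=\gamma_c$, and $O(T^{1-\rho}(\ln T)^{\rho/2+\kappa})$ if $\gamma>\gamma_c$.
\end{lem}
\begin{IEEEproof}
Denote the term by $\tau$. We use the random, $\F_0$-measurable level $y=\mu_2+1/\sigma$. Call stage $n$ of an arm $i\ge2$ \emph{loose} if $Q(z_{i,n}(y))>1/(2K)$, and let $\ell_i$ be the number of its loose stages. By Inequality~\ref{in:gauss}, a stage with $n\ge8\sigma^2(\ln K)/\gamma$ and $\hm_{i,n}\le\mu_i+1/(2\sigma)$ is not loose. As $\sigma$ is independent of the rewards of arm $i$, Inequality~\ref{in:hoeff} gives
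\[
\E[\ell_i\mid\sigma]\le8\sigma^2(\ln K)/\gamma+2\sigma^2.
\]
Hence $\E\ell_i<\infty$.

Each round counted by $\tau$ is of at least one of the following kinds.
\begin{itemize}
\item Arm 1 is played. There are at most $\sigma$ such rounds.
\item An arm $i\ge2$ is played at a loose stage. There are at most $\sum_i\ell_i$ such rounds.
\item $\theta^*(t)\le y$. By Lemma~\ref{lem:compare}, the $\E_0$-mean number of these rounds is at most $\sum_{n\le\sigma}h(z_{1,n}(y))$.
\item An arm $i\ge2$ at a stage that is not loose has $\theta_i(t)>y$. Given $\F_{t-1}$, this has probability at most $1/2$. Since $\{n_1(t)\le\sigma\}\in\F_{t-1}$, the $\E_0$-mean number of these rounds is at most $\E_0\tau/2$.
\end{itemize}
For $n\le\sigma$, \eqref{eq:zD} gives $z_{1,n}(y)\le\xi_n:=\sqrt{\gamma/n}\,(S_n+2)$. Therefore
\begin{equation}\label{eq:self}
\E_0\tau\le\min\Big\{T,\ 2\sigma+2\sum_{i\ge2}\ell_i+2\sum_{n\le\sigma}h(\xi_n)\Big\}.
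\end{equation}
If $\gamma_c=\infty$, then $S_n\le0$ and $\xi_n\le2\sqrt\gamma$ almost surely, so $\E\tau\le C$.

Now let $\gamma_c<\infty$. Suppose that $\xi_n\ge\sqrt{2j}$, and put $u=\sqrt{2j/\gamma}$. Then $3n\ge S_n+2\ge u\sqrt n$, so $2\le6\sqrt n/u$ and $S_n\ge(u-6/u)\sqrt n$. By Lemma~\ref{lem:cross}, there is a $j_0$ such that
\[
\sum_n\Pr(\xi_n\ge\sqrt{2j})\le Cj^\kappa e^{-\rho j}\qquad(j\ge j_0).
\]
The terms of \eqref{eq:self} with $\xi_n<\sqrt{2j_0}$ contribute at most $C\sigma$. Group the others according to $\sqrt{2j}\le\xi_n<\sqrt{2j+2}$. Inequality~\ref{in:gauss} and the subadditivity of $\min\{T,\cdot\}$ give
\[
\E\tau\le C+C\sum_{j\ge1}\min\{T,\sqrt j\,e^j\}\,j^\kappa e^{-\rho j}.
\]
For $\rho>1$ this is bounded. For $\rho\le1$, let $j_T$ be the largest $j$ with $\sqrt j\,e^j\le T$, so that $j_T\asymp\ln T$ and $e^{j_T}\asymp T/\sqrt{\ln T}$. The terms with $j>j_T$ sum to $O(T^{1-\rho}(\ln T)^{\rho/2+\kappa})$. The terms with $j\le j_T$ obey the same bound if $\rho<1$, and sum to $O((\ln T)^{3/2+\kappa})$ if $\rho=1$.
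\end{IEEEproof}

\subsection{Term (B)}
For $n>\sigma$ we have $z_{1,n}(\mu_1-2\delta)\le-\delta\sqrt{\gamma n}$. By Lemma~\ref{lem:compare} and Inequality~\ref{in:gauss}, the expectation of term (B) is at most $\sum_ne^{-\gamma n\delta^2/2}\le2/(\gamma\delta^2)$.

\subsection{Term (C)}
The following estimate is standard; compare \cite{AG,PHS}.
\begin{lem}\label{lem:over}
For any arm $i$ and $0<\eta<d$,
\[
\E\,\#\{t\le T:i(t)=i,\ \theta_i(t)>\mu_i+d\}\le\frac{2\ln(e+T\eta^2)}{\gamma(d-\eta)^2}+\frac1{\eta^2}.
\]
\end{lem}
\begin{IEEEproof}
Let $\ell$ be the first term on the right. At most $\ell$ plays occur at stages $n\le\ell$. The expected number of stages with $\hm_{i,n}>\mu_i+\eta$ is at most $\sum_ne^{-2n\eta^2}\le1/(2\eta^2)$. At any other stage, the sample exceeds $\mu_i+d$ with conditional probability at most $\frac12(e+T\eta^2)^{-1}$. Over $T$ rounds this contributes at most $1/(2\eta^2)$.
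\end{IEEEproof}

Take $d=\Delta_i-2\delta$ and $\eta=\delta$. The expectation of term (C) is then at most
\[
\sum_{i\ge2}\frac{2\Delta_i\ln T}{\gamma(\Delta_i-3\delta)^2}+C.
\]
Adding the three terms proves the upper bounds in \eqref{eq:crit} and \eqref{eq:super}. Letting $T\to\infty$ and then $\delta\to0$ proves the upper bound in \eqref{eq:sub}.

\subsection{Lower Bounds}
We begin with \eqref{eq:sub}. Fix $i\ge2$ and put
\[
\ell=\left\lfloor\frac{2(1-\delta)\ln T}{\gamma(\Delta_i+2\delta)^2}\right\rfloor.
\]
If arm $i$ is played fewer than $\ell$ times in $T$ rounds, then one of the counts
\[
G_1=\#\{t\le T:\theta^*(t)>\mu_1+\delta\},\qquad G_2=\#\{t\le T:n_i(t)\le\ell,\ \theta^*(t)\le\mu_1+\delta\}
\]
is at least $T/2$. Lemma~\ref{lem:over}, applied to every arm, gives $\E G_1=O(\ln T)$. Almost surely $\hm_{i,n}\ge\mu_i-\delta$ for all large $n$. So Lemma~\ref{lem:compare} gives, almost surely,
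\[
\E_0G_2\le O(1)+\ell\,h\big(\sqrt{2(1-\delta)\ln T}\big)=o(T).
\]
As $G_2\le T$, bounded convergence yields $\E G_2=o(T)$. By Markov's inequality, arm $i$ is played at least $\ell$ times with probability tending to 1. Summing over $i$ and letting $\delta\to0$ completes the proof of \eqref{eq:sub}.

For the other lower bounds we show that an underestimated best arm stays unplayed. This is the mechanism of \cite{FGfragile,Guo}. The next lemma quantifies it precisely enough to lose only a constant factor.

\begin{lem}\label{lem:trap}
Fix $y\in\mathbb R$, $z\ge0$, $M\ge1$ and an integer $t_0\ge0$. Call a stage $n$ of arm 1 \emph{deep} if $n\le M$ and $z_{1,n}(y)\ge z$. Put
\[
y_0=y-\frac{z}{2\sqrt{\gamma M}},\qquad V(s)=\sum_{k\ge n_2(t_0+1)}h(z_{2,k}(s)).
\]
Given $\F_{t_0}$, the expected number of rounds $t_0<t\le T$ in which arm 1 is played at a deep stage is at most
\begin{equation}\label{eq:trap}
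TQ(z)+V(y_0)+2Q(z/2)V(y).
\end{equation}
\end{lem}
\begin{IEEEproof}
By Lemma~\ref{lem:compare} applied to arm 2, $V(s)$ bounds the conditional expected number of rounds $t>t_0$ with $\theta^*(t)\le s$. When arm 1 is played, $\theta^*(t)=\theta_1(t)$, so one of the events
\[
\{\theta_1(t)>y\},\qquad\{\theta^*(t)\le y_0\},\qquad\{\theta_1(t)>y_0,\ \theta^*(t)\le y\}
\]
occurs. At deep stages, the first two contribute at most $TQ(z)$ and $V(y_0)$. A deep stage has $z_{1,n}(y_0)\ge z/2$ and $z_{1,n}(y)\ge0$. At such a stage, the third event therefore has conditional probability at most
\[
Q(z/2)\Pr\Big(\max_{i\ge2}\theta_i(t)\le y\,\Big|\,\F_{t-1}\Big)\le2Q(z/2)\Pr(\theta^*(t)\le y\mid\F_{t-1}).
\]
Summing over $t$ gives the last term of \eqref{eq:trap}.
\end{IEEEproof}

Let $\gamma_c<\infty$ and let $T$ be large. Define $z$ by $Q(z)=1/(4T)$, so that $z\asymp\sqrt{\ln T}$ and $e^{-z^2/2}\asymp z/T$. With $A$ as in Lemma~\ref{lem:cross}, set
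\[
y=\mu_2-z^{-2},\qquad M=4Az^2/\gamma,\qquad u=\big(z+2\sqrt A/z\big)/\sqrt\gamma.
\]
Then $Au^2\le M\le T/2$ and $y_0\le\mu_2-1/(4\sqrt A)$. For an integer $k_0\ge2$ chosen below, consider three events.
\begin{itemize}
\item $\mathcal E_1$: $S_n\ge u\sqrt n$ for some $1\le n\le Au^2$. By Lemma~\ref{lem:cross}, $\Pr(\mathcal E_1)\asymp z^{2\kappa}e^{-\rho z^2/2}\asymp T^{-\rho}(\ln T)^{\rho/2+\kappa}$. Such a stage $n$ is deep, because \eqref{eq:zD} gives $z_{1,n}(y)\ge\sqrt\gamma\,u-\sqrt{\gamma M}\,z^{-2}=z$.
\item $\mathcal E_2$: $\hm_{2,k}\ge\mu_2-2\sqrt{(\ln k)/k}$ for all $k>k_0$. This event is independent of $\mathcal E_1$. By Inequality~\ref{in:hoeff}, its probability is at least $1-\sum_{k>k_0}k^{-2}\ge1/2$.
\item $\mathcal E_3$: arm 2 is played in each of the first $k_0$ rounds. It suffices that in those rounds its sample is positive and all other samples are negative. Hence $\Pr(\mathcal E_3\mid\F_0)\ge2^{-Kk_0}$.
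\end{itemize}
Apply Lemma~\ref{lem:trap} with $t_0=k_0$. On $\mathcal E_2\cap\mathcal E_3$,
\[
V(\mu_2-\varepsilon)\le\sum_{k>k_0}h\big(2\sqrt{\gamma\ln k}-\varepsilon\sqrt{\gamma k}\big).
\]
For $\varepsilon=1/(4\sqrt A)$ the series converges. We fix $k_0$, independently of $T$, so that its sum is at most $1/4$. Then $V(y_0)\le1/4$.

Next take $\varepsilon=z^{-2}$. For $k\ge z^6$ we have $\varepsilon\sqrt k\ge k^{1/6}\ge4\sqrt{\ln k}$, so these terms sum to at most $\sum_ke^{-\gamma k\varepsilon^2/8}\le Cz^4$. Each term with $k<z^6$ is at most $Ck^{2\gamma+1}$. Thus $V(y)\le z^C$, and $2Q(z/2)V(y)\le1/4$ for large $T$.

On $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3\in\F_{k_0}$, the bound \eqref{eq:trap} is therefore at most $3/4$. With conditional probability at least $1/4$, arm 1 is not played at any deep stage up to time $T$. Since a deep stage exists, arm 1 is then played fewer than $M\le T/2$ times. Hence, for all $T$ beyond some $T_0$,
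\begin{equation}\label{eq:tail}
\Pr(Y_T\ge T/2)\ge c\,T^{-\rho}(\ln T)^{\rho/2+\kappa}.
\end{equation}
As $R(T)\ge\Delta_2Y_T$, this gives the lower bound in \eqref{eq:super}. For $\rho=1$ we use \eqref{eq:tail} at every earlier horizon:
\[
2\,\E Y_T\ge\sum_{t=T_0}^T\Pr(2Y_T\ge t)\ge\sum_{t=T_0}^T\Pr(2Y_t\ge t)\ge c\sum_{t=T_0}^T\frac{(\ln t)^{1/2+\kappa}}t\asymp(\ln T)^{3/2+\kappa}.
\]
This proves \eqref{eq:crit} and completes the proof of Theorem~\ref{thm:inst}.

\subsection{Proof of Theorem~\ref{thm:worst}}
Here and in Appendices~\ref{app:unif} and~\ref{app:low}, constants depend only on $\gamma$, and $\alpha=4/\gamma$. Lemmas~\ref{lem:compare}, \ref{lem:over} and~\ref{lem:trap} do not require $\mu_1>\mu_2$. The main additional tool is a bound on $W_i$ that holds for all reward distributions.

\begin{lem}\label{lem:unif}
For every arm $i$, $\delta\in(0,1]$ and $x>0$,
\[
\E\min\{x,W_i(\delta)\}\le\frac C{\delta^2}+C\sum_{j\ge1}\ \sum_{q\in\{2^r:\,r\in\mathbb Z\}}F(j,q,\delta),
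\]
where
\[
F(j,q,\delta)=\sqrt j\,\exp\Big(-\alpha j-c\sqrt q-\frac{cj^3\delta^2}q\Big)\min\Big\{x,\frac{qe^j}{\delta^2j^{3/2}}\Big\}.
\]
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:unif}.
\end{IEEEproof}

Put $\beta=\min\{\alpha,1/2\}$ and
\[
v=\frac{j^3\delta^2}q,\qquad w=\frac{qe^j}{x\delta^2j^{3/2}}=\frac{j^{3/2}e^j}{xv},\qquad \omega(w)=\min\{w^{-\beta},w^{1-\beta}\}.
\]
Using $e^{-\alpha j}\le e^{-\beta j}$ and expressing $e^j$ through $w$, we obtain
\begin{equation}\label{eq:F}
F(j,q,\delta)\le x^{1-\beta}\delta^{-2\beta}\,j^{(1-3\beta)/2}\,q^\beta e^{-c\sqrt q}\,e^{-cv}\,\omega(w).
\end{equation}
The sum of $\omega$ along any positive sequence with successive ratios at least $1.4$ is at most $C$.

\subsubsection{Decomposition by scale}
Let $\varepsilon=\sqrt{K(\ln K)/T}$. Arms with $\Delta_i\le\varepsilon$ cost at most $T\varepsilon=\sqrt{KT\ln K}$ in total. For an arm with $\Delta_i>\varepsilon$, apply Lemma~\ref{lem:over} with $d=\Delta_i/2$ and $\eta=\Delta_i/4$. Its plays with $\theta_i(t)>\mu_i+\Delta_i/2$ have expected cost at most
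\[
C\,\frac{\ln(e+T\Delta_i^2)}{\Delta_i}\le C\,\frac{\ln(e+T\varepsilon^2)}\varepsilon,
\]
since $\ln(e+s^2)/s$ decreases on $(0,\infty)$. Over all arms this is at most $C\sqrt{KT\ln K}$.

In each remaining play, $\theta^*(t)\le\mu_1-\Delta_{i(t)}/2$. Let $\delta_l=2^{l-1}\max\{\varepsilon,\Delta_2\}$, for those $l\ge0$ with $\delta_l\le1/2$, and note that $\delta_l\ge2^{l-1}/\sqrt T$. Every gap above $\varepsilon$ lies in some interval $[2\delta_l,4\delta_l)$. Hence
\begin{equation}\label{eq:scale}
\E[R(T)]\le C\sqrt{KT\ln K}+4\sum_l\delta_l\,\E B_l,\qquad B_l=\#\{t\le T:\theta^*(t)\le\mu_1-\delta_l\}.
\end{equation}
By Lemma~\ref{lem:compare}, $\E_0B_l\le\min\{T,W_1(\delta_l)\}$.

\subsubsection{Upper bound for $\gamma\le8$}
Here $\beta=1/2$, so the power of $j$ in \eqref{eq:F} is at most 1. For fixed $q$ and $j\ge2$, successive values of $w$ have ratio at least $e(2/3)^{3/2}>1.4$. Summing \eqref{eq:F} over $j$ and then over $q$ gives
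\begin{equation}\label{eq:half}
\E\min\{x,W_i(\delta)\}\le C\sqrt x/\delta
\end{equation}
for $x\ge\delta^{-2}$. For smaller $x$ the same bound is trivial. So the terms $l=0,1$ in \eqref{eq:scale} are at most $C\sqrt T$.

For $l\ge2$ we use the two best arms together. Since $\delta_l\ge2\Delta_2$, we have $\mu_1-\delta_l\le\mu_2-\delta_l/2$, and Lemma~\ref{lem:compare} also gives $\E_0B_l\le W_2(\delta_l/2)$. The variables $W_1(\delta_l)$ and $W_2(\delta_l/2)$ are independent, and \eqref{eq:half} implies $\Pr(W_i(\delta)>x)\le C/(\delta\sqrt x)$. Therefore
\[
\E B_l\le\int_0^T\min\Big\{1,\frac C{\delta_l^2x}\Big\}\,dx\le\frac{C\ln(e+T\delta_l^2)}{\delta_l^2}.
\]
As $\sqrt T\delta_l\ge2^{l-1}$, it follows that $\sum_{l\ge2}\delta_l\E B_l\le C\sqrt T$. Thus $\E[R(T)]\le C\sqrt{KT\ln K}$.

\subsubsection{Upper bound for $\gamma>8$}
Here $\beta=\alpha<1/2$. Apply Lemma~\ref{lem:unif} with $x=T$. Since $\sum_l\delta_l^{-1}\le C\sqrt T$, it remains to bound $\sum_{l,j,q}\delta_lF(j,q,\delta_l)$. Let $\eta=(1/2-\alpha)/2$.

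For $j<\eta\ln T$ we use $\delta F(j,q,\delta)\le\delta^{-1}qe^{-c\sqrt q}e^j$. These terms sum to at most $CT^{1/2+\eta}$. Because $1/2+\eta<1-\alpha$, this is at most $CT^{1-\alpha}(\ln T)^{3\alpha/2-1}$.

For $j\ge\eta\ln T$, substituting $\delta^2=qv/j^3$ in \eqref{eq:F} gives
\[
\delta F(j,q,\delta)\le T^{1-\alpha}j^{3\alpha/2-1}\cdot\sqrt q\,e^{-c\sqrt q}\cdot v^{1/2-\alpha}e^{-cv}\cdot\omega\Big(\frac{j^{3/2}e^j}{Tv}\Big),
\]
and $j^{3\alpha/2-1}\le C(\ln T)^{3\alpha/2-1}$. For fixed $j$ and $q$, each interval $[4^r,4^{r+1})$ with $r\in\mathbb Z$ contains $v=j^3\delta_l^2/q$ for at most one $l$. The right side is then at most $C$ times its value at $v=4^r$. For fixed $q$ and $r$, the factors $\omega$ sum over $j$ to at most $C$. Finally, the series $\sum_q\sqrt q\,e^{-c\sqrt q}$ and $\sum_r4^{r(1/2-\alpha)}e^{-c4^r}$ converge. The total is at most $CT^{1-\alpha}(\ln T)^{3\alpha/2-1}$, which proves the upper bound in \eqref{eq:worst}.

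\subsubsection{Lower bound}
\begin{lem}\label{lem:low}
For $T\ge2K\ln K$, some instance has $\E[R(T)]\ge c\sqrt{KT\ln K}$. If $\gamma>8$ and $T$ exceeds a constant depending only on $\gamma$, then for every $K\ge2$ some instance has $\E[R(T)]\ge cT^{1-\alpha}(\ln T)^{3\alpha/2-1}$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:low}.
\end{IEEEproof}
If $\gamma\le8$, or if $T$ is bounded, the second term of \eqref{eq:worst} is at most $C$ times the first. Lemma~\ref{lem:low} therefore completes the proof of Theorem~\ref{thm:worst}.

\section{Example: Bernoulli Bandits}\label{sec:ex}
Let arm 1 be Bernoulli, with $0<\mu_2<\mu_1<1$. Then
\[
I(x)=x\ln\frac x{\mu_1}+(1-x)\ln\frac{1-x}{1-\mu_1}.
\]
The function $f(x)=I(x)-\gamma_c(\mu_2-x)^2/2$ has $f''(x)=1/(x(1-x))-\gamma_c$. At a zero of order four or more we would have $f''=f'''=0$. This forces $x=1/2$ and $\gamma_c=4$, contrary to Lemma~\ref{lem:J}. Hence $\kappa=0$, and the critical regret has order exactly $(\ln T)^{3/2}$.

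Lemma~\ref{lem:J} and the choice $a=\mu_2$ give
\[
\frac{4\mu_1^2}{\mu_2^2}\le\gamma_c\le\frac2{\mu_2^2}\ln\frac1{1-\mu_1}.
\]
For $(\mu_1,\mu_2)=(1/2,1/4)$ this reads $16\le\gamma_c<23$. With two arms and $N=12$ averaged samples, the bound of \cite{PHS} is $O(T^{2/3+\epsilon})$, whereas the true regret is $(2/3+o(1))\ln T$. With $N\ge23$ the regret is polynomial.

Finally, let $\gamma>4$ and $\mu_1=1/2$. Since $2I(x)/(1/2-x)^2\to4$ as $x\uparrow1/2$, we can fix $x<1/2$ at which this ratio is below $\gamma$. Then $\gamma_c\le2I(x)/(\mu_2-x)^2<\gamma$ for $\mu_2$ close to $1/2$. So TS-VHA has logarithmic regret on every instance with a unique best arm if and only if $\gamma\le4$.

\section{Conclusion}\label{sec:concl}
We have determined the order of the expected regret of TS-VHA with Gaussian priors and rewards in $[0,1]$, for every variance scaling, both on a fixed instance and in the worst case. Logarithmic regret is guaranteed up to and including $\gamma=4$, and it persists on a given instance for all $\gamma<\gamma_c$. The worst-case rate of TS persists up to and including $\gamma=8$. We have not identified leading constants in \eqref{eq:crit}--\eqref{eq:worst}. Fixed instances with several best arms, unbounded rewards and the nonlinear combiner $\mathsf{C3}$ of \cite{PHS} are also left for future work.

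\appendices
\section{Inequalities used in the regret analysis}
\begin{inequality}[Hoeffding \cite{Hoeffding}]\label{in:hoeff}
We have $I(x)\ge2(x-\mu_1)^2$, and $\Pr(D_n\ge s)\le e^{-2s^2/n}$ for $s\ge0$. The estimate $\hm_{i,n}$ lies below the average of $X_{i,1},\dots,X_{i,n}$ by an amount in $[0,1/n]$. So for $\eta>0$,
\[
\Pr(\hm_{i,n}>\mu_i+\eta)\le e^{-2n\eta^2},\qquad\Pr(\hm_{i,n}<\mu_i-\eta-1/n)\le e^{-2n\eta^2}.
\]
\end{inequality}

\begin{inequality}[Gaussian tails {\cite[7.1.13]{AS}}]\label{in:gauss}
For $z\ge0$, $Q(z)\le\frac12e^{-z^2/2}$ and $Q(z)\asymp e^{-z^2/2}/(1+z)$. Consequently $h(-z)\le e^{-z^2/2}$ and $h(z)\le C(1+z)e^{z^2/2}$. In particular, $h(\sqrt{2j+2})\le C\sqrt j\,e^j$ for $j\ge1$.
\end{inequality}

\begin{inequality}[Hoeffding's lemma with a quartic term]\label{in:quartic}
Let $0<\lambda\le4$ and $\phi(\lambda)=\lambda^2/8-2^{-15}\lambda^4$, so that $\phi(\lambda)\ge\lambda^2/9$. For every real $H$,
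\[
\Pr\big(\lambda D_n-n\phi(\lambda)\ge H\text{ for some }n\ge1\big)\le e^{-H}.
\]
\end{inequality}
\begin{IEEEproof}
By Ville's maximal inequality for nonnegative supermartingales, it suffices to show that $\ln\E e^{\lambda D_1}\le\phi(\lambda)$. We may assume $0<\mu_1<1$. By convexity, $\ln\E e^{\lambda D_1}\le f(\lambda):=\lambda\mu_1+\ln(1-\mu_1+\mu_1e^{-\lambda})$. Here $f(0)=f'(0)=0$ and $f''(s)=\frac14-\frac14\tanh^2\frac{s-s_0}2$, where $s_0=\ln\frac{\mu_1}{1-\mu_1}$. Thus
\[
\frac{\lambda^2}8-f(\lambda)=\frac14\int_0^\lambda(\lambda-s)\tanh^2\frac{s-s_0}2\,ds.
\]
The points of $[0,\lambda/2]$ with $|s-s_0|\ge\lambda/8$ have measure at least $\lambda/4$. At these points the integrand is at least $(\lambda/2)(\lambda/32)^2$. So the right side is at least $2^{-15}\lambda^4$.
\end{IEEEproof}

\begin{inequality}[Visits above a rising boundary]\label{in:visits}
Let $1\le M\le\infty$. Suppose that $b(1)\ge-1$, and that $b(n+1)-b(n)\ge s>0$ whenever $n+1\le M$. Then $G=\#\{1\le n\le M:D_n\ge b(n)\}$ satisfies
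\[
\E G\le2(1+1/s)^2\Pr(G>0).
\]
\end{inequality}
\begin{IEEEproof}
The steps of $D_n$ are at most 1, so at the first visit the walk exceeds the boundary by at most 2. By the strong Markov property, $\E G\le\Pr(G>0)\sum_{k\ge0}\Pr(D_k\ge sk-2)$. At most $1+4/s$ indices have $k<4/s$. Each other term is at most $\Pr(D_k\ge sk/2)\le e^{-ks^2/2}$, and these sum to at most $2/s^2$.
\end{IEEEproof}

\section{Proofs of Lemmas~\ref{lem:J} and~\ref{lem:cross}}\label{app:walk}
\subsection{Proof of Lemma~\ref{lem:J}}
Let $x_0$ be the smallest point in the support of $X_{1,1}$. Then $I(x)=\infty$ for $x<x_0$. If $x_0\ge\mu_2$, this gives $\gamma_c=\infty$. Otherwise put $\bar a=\mu_2-x_0\in(0,\mu_2]$. We have $J=\infty$ beyond $\bar a$, and for $a\le\bar a$ Inequality~\ref{in:hoeff} gives
\[
J(a)\ge4(1+\Delta_2/a)^2\ge4\mu_1^2/\mu_2^2.
\]

The function $\Lambda(\lambda)=\ln\E e^{\lambda X_{1,1}}$ is analytic with $\Lambda''>0$, and $\Lambda'$ maps $(-\infty,0)$ onto $(x_0,\mu_1)$. Hence $I$ is analytic on $(x_0,\mu_1)$, and $I'=(\Lambda')^{-1}$ tends to $-\infty$ at $x_0$. As $I$ is convex and lower semicontinuous, $I(x)\to I(x_0)\in(0,\infty]$ as $x\downarrow x_0$.

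It follows that $J$ is analytic on $(0,\bar a)$ and tends to $\infty$ at 0. As $a\uparrow\bar a$, either $J(a)\to J(\bar a)=\infty$, or $J(a)\to J(\bar a)<\infty$ and $J'(a)\to+\infty$. In both cases the minimizers form a nonempty compact subset of $(0,\bar a)$, and $J-\gamma_c$ is bounded away from zero outside any neighborhood of this set. Since $J$ is analytic and not constant, there are finitely many minimizers, and each is a zero of $J-\gamma_c$ of finite order. The order is even because $J\ge\gamma_c$.

\subsection{Proof of Lemma~\ref{lem:cross}}
We first record a uniform form of the Bahadur--Rao estimate \cite{BR}. For $a$ in a compact subset of $(0,\bar a)$ and all large $n$,
\begin{equation}\label{eq:BR}
\Pr(S_n\ge na)\asymp n^{-1/2}e^{-nI(\mu_2-a)}.
\end{equation}
To see this, tilt the steps of $S_n$ exponentially with parameter $\lambda=-I'(\mu_2-a)>0$, so that their mean becomes $a$. If $\tilde\E$ is the tilted expectation, then
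\[
\Pr(S_n\ge na)=e^{-nI(\mu_2-a)}\,\tilde\E\big[e^{-\lambda(S_n-na)};\,S_n\ge na\big].
\]
On the compact set, $\lambda$ and the tilted variance are bounded above and away from zero, and the steps are bounded. By the Berry--Esseen theorem, $S_n-na$ falls in any given unit interval with tilted probability at most $C/\sqrt n$. By the same theorem, it falls in $[0,C_0]$ with tilted probability at least $c/\sqrt n$, if $C_0$ is a sufficiently large constant and $n$ is large. These two facts give \eqref{eq:BR}.

Put $a_n=u/\sqrt n$, so that $nI(\mu_2-a_n)=u^2J(a_n)/2$. Around each minimizer $a^*$, of order $2m^*$, choose a closed interval in $(0,\bar a)$ on which $J(a)-\gamma_c\asymp|a-a^*|^{2m^*}$. The points $a_n$ in this interval have $n\asymp u^2$ and spacing of order $u^{-2}$. For any fixed $c'>0$, comparison with an integral shows that the sum of $\exp(-c'u^2|a_n-a^*|^{2m^*})$ over these points has order $u^{2-1/m^*}$. By \eqref{eq:BR}, their contribution to $\sum_n\Pr(S_n\ge u\sqrt n)$ has order
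\[
u^{1-1/m^*}e^{-\gamma_cu^2/2}.
\]
The largest of these contributions has order $u^{2\kappa}e^{-\gamma_cu^2/2}$.

By Chernoff's bound, the remaining indices $n\le Au^2$ contribute at most $Au^2e^{-(\gamma_c+c)u^2/2}$. All indices $n>Au^2$ together contribute at most $\sum_{n>Au^2}e^{-2n\Delta_2^2}\le Ce^{-2\gamma_cu^2}$. So the full sum and the sum over $n\le Au^2$ both have order $u^{2\kappa}e^{-\gamma_cu^2/2}$.

The crossing probability in the lemma is at most the latter sum. It is at least a constant times that sum, by Inequality~\ref{in:visits} with $b(n)=n\Delta_2+u\sqrt n$, $s=\Delta_2$ and $M=Au^2$.

\section{Proof of Lemma~\ref{lem:unif}}\label{app:unif}
The argument does not use the optimality of the arm, so we write it for $i=1$. Let $z_n=z_{1,n}(\mu_1-\delta)$. By \eqref{eq:zD} and the definition of $z_{1,n}$,
\begin{equation}\label{eq:zn}
z_n\le\sqrt{\gamma/n}\,(D_n-n\delta+1),\qquad z_n\le\sqrt{\gamma n}.
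\end{equation}
If $n\ge4/\delta$ and $D_n\le n\delta/4$, then $z_n\le-\delta\sqrt{\gamma n}/2$. Hence the terms of $W_1(\delta)$ with $z_n<\sqrt2$ have total expectation at most
\[
h(\sqrt2)\Big(\frac4\delta+\sum_ne^{-n\delta^2/8}\Big)+\sum_ne^{-\gamma n\delta^2/8}\le\frac C{\delta^2}.
\]
By Inequality~\ref{in:gauss}, the other terms sum to at most
\begin{equation}\label{eq:levels}
C\sum_{j\ge1}\sqrt j\,e^j\,\#\{n:z_n\ge\sqrt{2j}\}.
\end{equation}

Fix $j$. By \eqref{eq:zn}, only stages $n\ge2j/\gamma$ are counted. We cut this range into blocks and replace the curved boundary by a line on each block. This is the familiar peeling device (see, e.g., \cite{Howard}); here it must control the time spent above the boundary as well as the chance of reaching it. The blocks are
\[
\big[a,\ a(1+j^{-1/2})\big),\qquad a=\frac{2j}\gamma(1+j^{-1/2})^k,\quad k=0,1,2,\dots
\]
For the block starting at $a$, let $\lambda=4\sqrt{2j/(\gamma a)}\in(0,4]$. Let $n$ be a stage in the block with $z_n\ge\sqrt{2j}$, and put $r=\sqrt{n/a}$, so that $(r-1)^2\le1/(4j)$. By \eqref{eq:zn}, $D_n\ge\sqrt{2jn/\gamma}+n\delta-1$. Also $\lambda\sqrt{2jn/\gamma}=2\alpha jr$ and $n\lambda^2/8=\alpha jr^2$. Therefore
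\[
\lambda D_n-n\phi(\lambda)\ge H:=\alpha\Big(j-\frac14\Big)+\lambda a\delta+2^{-15}a\lambda^4-\lambda.
\]
Let $G$ count all $n\ge1$ with $\lambda D_n-n\phi(\lambda)\ge H$. Then $G$ bounds the number of stages that this block contributes to \eqref{eq:levels}. Inequality~\ref{in:quartic} gives
\[
\Pr(G>0)\le e^{-H}\le C\exp\big(-\alpha j-c\delta\sqrt{ja}-cj^2/a\big).
\]
Since $H\ge-\lambda$, the boundary $b(n)=(H+n\phi(\lambda))/\lambda$ has $b(1)\ge-1$. Its slope is at least $\lambda/9$. So Inequality~\ref{in:visits} gives $\E G\le C(a/j)e^{-H}$. Consequently
\begin{align*}
\E\min\{x,C\sqrt j\,e^jG\}&\le\min\big\{x\Pr(G>0),\ C\sqrt j\,e^j\,\E G\big\}\\
&\le C\exp\big(-\alpha j-c\delta\sqrt{ja}-cj^2/a\big)\min\big\{x,\ ae^j/\sqrt j\big\}.
\end{align*}
For each power of two $q$, at most $C\sqrt j$ blocks have $q\le\delta^2ja<2q$. After adjusting $c$, these blocks together contribute at most $CF(j,q,\delta)$. Summing over $j$ and $q$, and using the subadditivity of $\min\{x,\cdot\}$, proves the lemma.

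\section{Proof of Lemma~\ref{lem:low}}\label{app:low}
\subsection{The Square-Root Term}
We rescale the example used for $\gamma=1$ in \cite{AG}. Arm 1 always pays
\[
\Delta=\min\{1,(2\gamma)^{-1/2}\}\sqrt{K(\ln K)/T},
\]
and the other arms always pay 0. Suppose that $Y_{t-1}\le T/4$. Then at least $(K-1)/2$ suboptimal arms have been played at most $T/(2(K-1))\le T/K$ times, so they are at a stage at most $2T/K$. Given $\F_{t-1}$, their samples independently exceed $\Delta$ with probability at least $Q(\sqrt{\ln K})\ge c/K$ each. Also $\theta_1(t)\le\Delta$ with probability at least $1/2$. So a suboptimal arm is played with conditional probability at least $c$.

It follows that $\E Y_T\ge cT\Pr(Y_T\le T/4)$. Since also $\E Y_T\ge(T/4)\Pr(Y_T>T/4)$, we get $\E Y_T\ge cT$. Hence $\E[R(T)]\ge c\sqrt{KT\ln K}$.

\subsection{The Polynomial Term}
Let $L=\ln T$ and $\Delta=L^{-3/2}$. Arm 1 is Bernoulli with mean $1/2$, and every other arm always pays $1/2-\Delta$. Define $z$ by $Q(z)=L/T$, so that $z\asymp\sqrt L$ and $e^{-z^2/2}\asymp L^{3/2}/T$. We apply Lemma~\ref{lem:trap} with $t_0=0$, $y=1/2-2\Delta$ and $M=3L^2$.

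Since $\hm_{2,k}\ge\mu_2-1/k$, for $\varepsilon\in(0,1]$ we have
\[
V(\mu_2-\varepsilon)\le\frac2\varepsilon\,h(\sqrt\gamma)+\sum_{k\ge2/\varepsilon}e^{-\gamma k\varepsilon^2/8}\le\frac C{\varepsilon^2}.
\]
Here $\mu_2-y=\Delta$ and $\mu_2-y_0\asymp L^{-1/2}$. So \eqref{eq:trap} is at most $L+CL+CL^3e^{-z^2/8}\le C_1L$. Put $\ell=\lceil2C_1L\rceil$. Suppose that the reward table has at least $\ell$ deep stages. By Markov's inequality, with conditional probability at least $1/2$ there is a deep stage at which arm 1 is not played by time $T$. In that case $Y_T\ge T-M\ge T/2$. Hence
\begin{equation}\label{eq:deep}
\E[R(T)]\ge\frac{\Delta T}4\Pr(\text{there are at least $\ell$ deep stages}).
\end{equation}

Let $g(n)=z\sqrt{n/\gamma}$ for $n\ge L^2$, and extend $g$ to $[0,L^2]$ by its tangent line at $L^2$. On $[0,M]$ we have $g(n)\ge z\sqrt{n/\gamma}$ and $g'\asymp L^{-1/2}$. By \eqref{eq:zD}, a stage $n\le M$ is deep whenever $D_n\ge g(n)+6\sqrt L$.

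Put $b(n)=g(n)+C_2\sqrt L$, and suppose that $D_n\ge b(n)$ for some $n\le2L^2$. Start from the first such $n$. By the strong Markov property and Kolmogorov's inequality, with probability at least $3/4$ the walk stays within $\sqrt\ell$ of $D_n$ for the next $\ell$ steps. During these steps $g$ grows by at most $C\ell/\sqrt L$. Both quantities are $O(\sqrt L)$, and $n+\ell\le M$. If $C_2$ is a sufficiently large constant, all these $\ell$ stages are therefore deep. Together with Inequality~\ref{in:visits}, applied with $s\asymp L^{-1/2}$, this gives
\begin{equation}\label{eq:deep2}
\Pr(\text{there are at least $\ell$ deep stages})\ge\frac cL\sum_{L^2\le n\le2L^2}\Pr(D_n\ge b(n)).
\end{equation}

The variable $D_n+n/2$ is binomial with parameters $n$ and $1/2$. For $d\in\mathbb Z-n/2$ with $|d|\le n/4$, Stirling's formula gives
\[
\Pr(D_n=d)\ge cn^{-1/2}\exp\big(-2d^2/n-Cd^4/n^3\big).
\]
Let $L^2\le n\le2L^2$ and $b(n)\le d\le b(n)+\sqrt L$. Then $d=z\sqrt{n/\gamma}+O(\sqrt L)=O(L^{3/2})$. Hence $2d^2/n=\alpha z^2/2+O(1)$ and $d^4/n^3=O(1)$. Summing over these $d$ gives $\Pr(D_n\ge b(n))\ge cL^{-1/2}e^{-\alpha z^2/2}$.

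The right side of \eqref{eq:deep2} is therefore at least
\[
cL^{1/2}e^{-\alpha z^2/2}\asymp L^{1/2+3\alpha/2}\,T^{-\alpha}.
\]
Substituting in \eqref{eq:deep} yields $\E[R(T)]\ge cT^{1-\alpha}L^{3\alpha/2-1}$. No constant in this argument depends on $K$.

\end{document}
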